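# Certifying Imperfect Personas: A Percolation Threshold Gives the Minimax Interval Width for Every Rater–Item Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly-robust evaluation combines human ratings with LLM persona ratings to estimate system quality in a target population. Its confidence intervals rest on a rate condition that the evaluator must take on trust. We determine how tightly the ratings themselves can bound the remaining bias. We assume independently sampled raters and items, fixed nuisance models, known moment bounds on the weighted residuals, and a known bound $\Gamma$ on the trace norm of the reweighting model's relative error. Personas may be arbitrarily inaccurate, and the shift may act through unobserved traits.

Let $p(G)$ be the rate at which raters and items must be randomly retained for the rating design $G$ to keep a cycle with probability one half. For every design, we give a finite-sample valid interval that adds $O(\Gamma(\varepsilon+\sqrt{p(G)}))$ to the sampling margin, where $\varepsilon$ is the unknown error of the persona-based predictor. For $\Gamma\le1$, every valid interval has worst-case width at least of this order. The constants do not depend on the design. As a consequence, random assignment with bounded workloads leaves a width that more data cannot remove, whereas disjoint blocks attain the optimal rate $N^{-1/8}$ from $N$ ratings. The proof rests on a new graph theorem: the weighted second moment method locates $p(G)$ up to a universal constant.

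## 1 Introduction

The people and prompts used to evaluate a Generative AI (GenAI) system rarely match those it meets in deployment. Guerdan et al. (2025) correct for this *evaluation sampling bias* by combining a reweighting model with a predictor of human ratings built on LLM persona ratings. Their intervals are asymptotically valid when both models are consistent and the product of their errors is negligible next to the standard error.

This leaves the evaluator with the question that motivated the human study: are the personas accurate enough? With independent ratings of distinct inputs, systematic persona error can look exactly like rater noise. The guarantee also excludes concept drift, which Guerdan et al. leave for future work.

Real studies, however, reuse raters and items. Suppose that two raters score the same two items. In the product of the four residuals, noise averages out, while systematic error contributes a nonnegative amount. The same holds around any cycle of the graph recording who rated what. We show that such products give minimax optimal intervals on every design.

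- **We characterize the optimal width for every design.** Under Assumptions 1 and 2, with $\Gamma\in(0,1]$ fixed and enough unlabeled target data, it has order $\varepsilon+\sqrt{p(G)}$. One interval attains this for all $\varepsilon$ at once (Theorem 3.1).
- **We determine when certification is possible.** In this model, valid intervals can shrink for accurate personas if and only if $p(G)\to0$. This remains true with binary ratings and density ratios at most two (Corollary 3.3).
- **We prove that the second moment method is tight for cycles in every graph** (Theorem 3.4). This is why our bounds have no logarithmic losses.
- **We identify rate-optimal assignments under workload limits** and show that random assignment is far from optimal (§4).

## 2 Preliminaries

**Probabilistic Framework.** A *design* $G$ is a fixed simple bipartite graph on raters and items, with one edge for each of the $N\ge1$ requested ratings. Rater $i$ has type $X_i$, item $j$ has type $V_j$, and $W=(X,V)$. Types lie in standard Borel spaces and may have unobserved coordinates.

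Each edge carries a completion indicator $C$, a human rating $Y\in[0,1]$ seen when $C=1$, and a persona rating $\hat Y$. We also see the observed covariates and persona ratings of $N_t$ i.i.d. draws from the target distribution $P_t$, independent of the source data.

**Assumption 1.** The types are mutually independent, with $X_i\sim P_X$ and $V_j\sim P_V$. Given the types, the triples $(C,Y,\hat Y)$ are independent across edges, with laws determined by $W=(X_i,V_j)$. Write $P_s$ for the law of one edge. The law of $(Y,\hat Y)$ given $W$ is the same under $P_s$ and $P_t$, and $C\perp(Y,\hat Y)\mid W$. The density ratio $\omega_0(w)=dP_t/dP_s(w)$ exists, and $\pi_0(w)=P_s(C=1\mid W=w)>0$.

These conditions concern the *full* type, so they allow concept drift with respect to the observed covariates.

*Example.* Crowdworkers may be less sensitive to harmful content than users with the same demographics. Sensitivity is then an unobserved coordinate of $X$ whose distribution shifts.

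**Evaluation Sampling Bias.** The estimand is $\theta_t=\mathbb E_t[Y]$, and the correct weight is $\beta_0=\omega_0/\pi_0$. We are given a predictor $\hat\mu\in[0,1]$, computed from observed covariates and the persona rating. We are also given a weight $\hat\beta>0$, computed from observed covariates. Both are fixed, for instance by fitting them on separate data. Define

$$R=C\hat\beta\,(Y-\hat\mu),\qquad r(x,v)=\mathbb E_s[R\mid X=x,V=v],\qquad \Delta=\beta_0/\hat\beta-1 .$$

Thus $r$ is the weighted systematic error of the predictor, and $\Delta$ is the relative error of the weights. We view both as integral operators from $L^2(P_V)$ to $L^2(P_X)$. Let $\|\cdot\|_{S_k}$ be the $\ell_k$ norm of the singular values, so that $S_1$ is the trace norm, $S_2$ the $L^2$ norm and $S_\infty$ the operator norm.

**Assumption 2.** (i) We have $\mathbb E_sR^4\le1$, and almost surely $\mathbb E_s[R^2\mid X]\le1$ and $\mathbb E_s[R^2\mid V]\le1$. (ii) For a known $\Gamma>0$, we have $\|\Delta\|_{S_1}\le\Gamma$.

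Other known moment bounds, including those implied by bounded $\hat\beta$, are handled by rescaling $R$. Part (ii) requires neither smoothness nor consistency. If $\Delta$ has rank $s$, it holds with $\Gamma=\sqrt s\,\|\Delta\|_{L^2}$. For example, the rank is at most two if $\beta_0/\hat\beta$ is an arbitrary function of the rater times an arbitrary function of the item. A bound on $|\Delta|$ alone would not suffice (Remark C.1).

Changing measure gives $\theta_t-\mathbb E_t\hat\mu=\mathbb E_s[(1+\Delta)R]$. Hence the bias of the doubly-robust estimator satisfies

$$\big|\theta_t-\mathbb E_t\hat\mu-\mathbb E_sR\big|=|\langle\Delta,r\rangle|\le\Gamma\,\|r\|_{S_\infty}.\tag{1}$$

**Inference Goal.** An *instance* is a choice of type spaces, distributions and nuisance models satisfying both assumptions. Fix $\delta\in(0,1/8]$. An interval is *valid* if it covers $\theta_t$ with probability at least $1-\delta$ on every instance. We seek a valid interval that is short whenever $r$ happens to be small.

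## 3 Methodology

### 3.1 Baseline Approaches and Their Limitations

**Standard errors.** A Wald interval, even with two-way clustering, does not account for the bias in (1).

**Plug-in norms.** Norms of the observed residuals count noise as error. Suppose that $r=0$, the residuals are $\pm1$, and all degrees equal $d$. The root mean square residual is $1$, and the operator norm of the residual matrix divided by $d$ is at least $d^{-1/2}$. Neither vanishes as $N$ grows.

### 3.2 A Cycle-Certified Interval

Let $G_u$ be the subgraph induced by keeping each vertex independently with probability $u$. The **cycle threshold** $p(G)$ is the value of $u$ at which $G_u$ contains a cycle with probability $1/2$. For a forest, set $p(G)=1$.

Let $\nu$ be a probability distribution on cycles. For a vertex set $I$, let $\nu[I]$ be the probability that a cycle drawn from $\nu$ contains $I$. Let $J$ be the number of vertices shared by two independent draws. The *energy* of $\nu$ is

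$$\mathcal E_\nu(q)=\sum_{I\ne\emptyset}\nu[I]^2q^{-|I|}=\mathbb E(1+1/q)^J-1 .$$

Note that $\mathcal E_\nu(\lambda q)\le\mathcal E_\nu(q)/\lambda$ for $\lambda\ge1$. For a cycle $\gamma$, write $|\gamma|$ for its length and $R_\gamma=\prod_{e\in\gamma}R_e$. Let $M$ be the size of a maximum matching of $G$.

> **Algorithm 1: Cycle-Certified Doubly-Robust Interval**
>
> 1. Let $\hat\theta$ be the target average of $\hat\mu$ plus the average of $R$ over a fixed maximum matching.
> 2. Using only $G$, choose $\nu$ and the smallest $q$ such that $\mathcal E_\nu(q)\le\delta/4$.
> 3. For each cycle length $k$, compute $T_k=\sum_{|\gamma|=k}\nu(\gamma)R_\gamma$.
> 4. Set $\hat\rho=\min\{1,\max(\sqrt q,\ 2\max_k|T_k|^{1/k})\}$. For a forest, skip steps 2 and 3 and set $\hat\rho=1$.
> 5. **Return** $\hat\theta\pm\big(\sqrt{2(M^{-1}+N_t^{-1})/\delta}+\Gamma\hat\rho\big)$.

**Theorem 3.1.** *Under Assumptions 1 and 2, the following hold for every design $G$.*

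*(a) Algorithm 1 is valid. For a universal constant $K_1$, its expected width on every instance is at most*

$$K_1\delta^{-1/2}\Big\{\Gamma\big(\|r\|_{S_4}+\sqrt{p(G)}\big)+M^{-1/2}+N_t^{-1/2}\Big\}.$$

*(b) Let $\Gamma\le1$ and $\varepsilon\in[0,1]$. Over instances with $\|r\|_{L^2}\le\varepsilon$, every valid interval has worst-case expected width at least $\Gamma(\varepsilon+\sqrt{p(G)})/64$.*

The $2M$ endpoints of a maximum matching meet every cycle, so $M^{-1}\le4p(G)$. Also $\|r\|_{S_4}\le\|r\|_{L^2}$. For fixed $\Gamma\le1$ and $\delta$, and for $N_t\ge1/p(G)$, the minimax width therefore has order

$$\varepsilon+\sqrt{p(G)}.$$

The first term is the price of the predictor's error. The second is the price of not knowing that error, and it remains when the predictor is perfect.

The hard instances in (b) use binary ratings but weights that grow as $p(G)\to0$. To see what survives without large weights, call an instance *simple* if $Y$ is binary, $C=\hat\beta=1$ and $\omega_0\le2$. Let $c_k$ be the number of $k$-cycles of $G$. Put $\kappa(G)=\min_kc_k^{-1/k}$, with $\kappa=1$ for a forest.

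**Theorem 3.2.** *Let $\Gamma\le1$ and $\varepsilon\in[0,1]$, and consider an interval with coverage $1-\delta$ on all simple instances. Over simple instances with $\|r\|_{L^2}\le\varepsilon$, its worst-case expected width is at least*

$$\Gamma\big(\varepsilon+p(G)^2+\sqrt{\kappa(G)}\big)/64 .$$

*This bound and Theorem 3.1(b) also hold when all types are fully observed, so that there is no concept drift.*

By Proposition 4.1, this has order $\Gamma(\varepsilon+\sqrt{p(G)})$ on every regular design. For arbitrary designs, the two theorems immediately give an exact criterion.

**Corollary 3.3.** *Fix $\Gamma\in(0,1]$, let $G^{(n)}$ be a sequence of designs, and let $N_t\to\infty$. Valid intervals whose expected width tends to zero uniformly over instances with $r=0$ exist if and only if $p(G^{(n)})\to0$. The same holds within the class of simple instances.*

### 3.3 Finding Cycles That Rarely Overlap

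The main difficulty is to show that step 2 finds a small $q$. Selecting a cycle from $G_p$, with $p=p(G)$, gives $\nu[I]\le2p^{|I|}$. For cycles of length $k$, this bounds the energy at $Kp$ only by $2(1+1/K)^k$, which is useless when cycles are long. The following theorem removes the dependence on length.

**Theorem 3.4.** *There is a universal constant $K$ such that every finite simple graph with $p(G)\le1/K$ has a distribution $\nu$ on its cycles with $\mathcal E_\nu(Kp(G))\le1$. Conversely, if $\mathcal E_\nu(q)\le1$ for some $\nu$, then $p(G)\le q$.*

## 4 Comparing Rating Designs

The comparisons in this section are analytical.

**Proposition 4.1.**

1. *Every design has $\kappa\le2p$. If all vertices have the same degree, then $p\le512\kappa$.*
2. *Send each of $m$ items independently to a uniformly random set of $b$ out of $n$ raters, with mean workload $a=mb/n\ge1$. With probability at least $11/12$, the design has $\kappa\ge(4ab)^{-1/2}$.*
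3. *Let $a\ge b\ge2$, and let $N\ge a^3/b$ be a multiple of $ab$. Every design with $N$ ratings, at most $a$ per rater and at most $b$ per item, has $\kappa\ge(Nab)^{-1/4}$. Disjoint complete blocks of $b$ raters and $a$ items have $p\le81(Nab)^{-1/4}$.*
4. *Every design has $\kappa\ge(2N)^{-1/2}$. The complete $n\times m$ design with $2\le n\le m$ has $1/(4n)\le p\le11/n$.*

| Design | Order of $\sqrt{p(G)}$ |
|---|---|
| One rating per item, or any forest | $1$ |
| Random assignment | at least $(ab)^{-1/4}$, for every $N$ |
| Disjoint blocks | $(Nab)^{-1/8}$ |
| Complete $n\times m$, with $n\le m$ | $n^{-1/2}$ |
| Any regular design with a cycle | $\min_kc_k^{-1/(2k)}$ |

**Finding 1: Random assignment leaves a floor.** With fixed workloads, recruiting more raters does not drive the width to zero, even for perfect personas.

**Finding 2: Blocks remove the floor and are rate-optimal.** Two ratings per rater and per item already give $N^{-1/8}$. For blocks, the uniform distribution on 4-cycles attains the rate, so the interval takes polynomial time to compute.

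**Finding 3: Certification has a fourth-root limit.** No design with $N$ ratings beats $N^{-1/4}$, and a complete square design attains it.

## 5 Related Work

**Doubly-Robust Inference.** Optimality results for black-box nuisances treat their error levels as given (Balakrishnan et al., 2023; Gu et al., 2026; Gu, 2026). Without such knowledge, uniform inference generally fails (Robins and Ritov, 1997). Liu et al. (2024) give tests that can falsify the product-rate condition, whereas we need an upper confidence bound on the bias. Sensitivity analyses bound omitted-variable bias with one parameter for each nuisance (Chernozhukov et al., 2021; Lin et al., 2026). We keep the parameter for the weights and learn the other from the design. Lee and Barber (2021) show that repeated covariate values can permit distribution-free inference. Here no rater–item pair is repeated. Work on crossed data by Chiang et al. (2022) and Pandita et al. (2026) addresses sampling variability.

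**Cycle Statistics.** Using cycle products to estimate spectral moments is an established idea (Kong and Valiant, 2017; Khetan and Oh, 2019). Cycles also detect latent structure in random graphs and under random masks (Mossel et al., 2015; Göbel et al., 2026). Abbe and Boix (2018) and Polyanskiy and Wu (2018) derive impossibility results on general graphs from bond percolation. Our bounds match on every design and cover error kernels of any rank. Our lower bounds use the testing argument of Low (1997).

**Percolation.** Lyons (1992) relates percolation to energy on trees. Benjamini et al. (1998) study path measures with exponential intersection tails. Bounds of the form $\nu[I]\le p^{|I|}$ define the spread measures used by Frankston et al. (2021). Our choice of a shortest overcrowded path family in Lemma B.2 follows the light and heavy path technique of Conlon et al. (2021). We know of no earlier form of Theorem 3.4.

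## 6 Conclusion

Under Assumptions 1 and 2, persona accuracy can be certified from the ratings, and one graph parameter determines the cost. That parameter is known before any rating is collected.

Several limitations remain. The evaluator must supply $\Gamma$. We exclude adaptive assignment and carry-over effects between ratings. Step 2 of Algorithm 1 may take exponential time on general graphs. Our constant $K$ is very large, although the algorithm does not use it. Finally, within simple instances we determine when the width can vanish, but not its exact order on every irregular design.

---

> Appendix A proves Theorem 3.1(a). Appendix B proves Theorem 3.4. Appendix C proves the lower bounds. Appendix D proves Proposition 4.1.

## A Validity and Width

Write $\rho=\|r\|_{S_\infty}$ and $\tau_k=\|r\|_{S_k}$, so that $\rho\le\tau_k\le\tau_4\le1$ for $k\ge4$. We use two standard facts (Simon, 2005). Hölder's inequality gives $\|AB\|_{S_s}\le\|A\|_{S_{s'}}\|B\|_{S_{s''}}$ when $1/s=1/s'+1/s''$. By interpolation, a linear map of norm at most $c$ on $S_1$ and on the compact operators has norm at most $c$ on every $S_s$.

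**Lemma A.1.** *Let $F(z,z')=\langle\phi_z,\psi_{z'}\rangle$, where $\|\phi_z\|\le1$ and $\|\psi_{z'}\|\le c$. Pointwise multiplication of kernels by $F$ has norm at most $c$ on every $S_s$, $1\le s\le\infty$.*

*Proof.* This is the classical Schur multiplier bound. Expand $\phi$ and $\psi$ in an orthonormal basis. For a kernel $A$,

$$|\langle f,(F\circ A)g\rangle|=\Big|\sum_i\langle f\phi^i,A(g\psi^i)\rangle\Big|\le c\|A\|_{S_\infty}\|f\|\|g\|.$$

If $A=f\otimes g$, then $F\circ A$ is a product of Hilbert–Schmidt operators with norms at most $\|f\|$ and $c\|g\|$. This gives the bound on $S_1$. Now interpolate. ∎

**Lemma A.2.** *A cycle $\gamma$ of length $k$ has $\mathbb ER_\gamma=\tau_k^k$. If cycles $\gamma,\gamma'$ of lengths $k,k'$ share $j$ vertices, then*

$$|\mathbb E[R_\gamma R_{\gamma'}]|\le\tau_k^{k-j}\tau_{k'}^{k'-j}.$$

*Proof.* Conditional independence gives $\mathbb ER_\gamma=\operatorname{tr}(rr^*)^{k/2}=\tau_k^k$. This also settles $j=0$.

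For $j\ge1$, represent each residual as a function of its two types and an independent edge variable. Let $I$ be the set of shared vertices. Let $\mathcal F$ be generated by the types in $I$ and the variables of edges inside $I$. Then $R_\gamma$ and $R_{\gamma'}$ are independent given $\mathcal F$. By Cauchy–Schwarz, it suffices to prove

$$\mathbb E\big[\mathbb E[R_\gamma\mid\mathcal F]^2\big]\le\tau_k^{2k-2j}.\tag{2}$$

The set $I$ cuts $\gamma$ into arcs of lengths $\ell_1,\dots,\ell_j$, which sum to $k$. Integrating out the interior of an arc of length $\ell\ge2$ leaves the kernel $F$ of an alternating product of $\ell$ factors $r$ and $r^*$. We can write

$$F(z,z')=\langle r_z,Ar_{z'}\rangle,\qquad\|A\|_{S_\infty}\le\rho^{\ell-2},$$

where $r_z$ is the section of $r$ at type $z$. Assumption 2(i) gives $\|r_z\|\le1$.

If $j=1$, then $0\le F(z,z)\le\rho^{k-2}$ and $\mathbb EF(z,z)=\tau_k^k$. This proves (2).

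If $j\ge2$, the left side of (2) equals $\operatorname{tr}(Q_1\cdots Q_j)$, with one Hilbert–Schmidt kernel for each arc.

- For an arc of length one, $Q_i$ is $\mathbb E_s[R^2\mid X,V]$ or its transpose. So $\|Q_i\|_{S_k}\le\|Q_i\|_{S_2}\le(\mathbb E_sR^4)^{1/2}\le1$.
- For an arc of length $\ell\ge2$, we have $Q_i=F\circ F$. Lemma A.1 and Hölder's inequality give $\|Q_i\|_{S_{k/\ell}}\le\rho^{\ell-2}\|F\|_{S_{k/\ell}}\le\rho^{\ell-2}\tau_k^\ell$.

In both cases $\|Q_i\|_{S_{k/\ell_i}}\le\tau_k^{2\ell_i-2}$. Since $\sum_i\ell_i/k=1$, Hölder's inequality gives (2). ∎

**Proof of Theorem 3.1(a).** *Coverage.* The residuals on a matching are i.i.d., so $\hat\theta$ has mean $\mathbb E_t\hat\mu+\mathbb E_sR$ and variance at most $M^{-1}+N_t^{-1}$. By Chebyshev's inequality, the sampling margin fails with probability at most $\delta/2$. By (1), it remains to show that $\mathbb P(\hat\rho<\rho)\le\delta/2$.

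This event is empty if $G$ is a forest or $\rho\le\sqrt q$. Otherwise, let $U=\sum_kT_k/\tau_k^k$, which has mean one. Disjoint cycles are independent and all cycle means are positive, so Lemma A.2 gives

$$\operatorname{Var}U\le\mathbb E\big[\rho^{-2J}\mathbf 1\{J\ge1\}\big]\le\mathcal E_\nu(q)\le\delta/4 .$$

If $\hat\rho<\rho$, then $|T_k|\le(\rho/2)^k$ for all $k$, and so $U\le\sum_{k=4,6,\dots}2^{-k}=1/12$. This has probability at most $(12/11)^2\delta/4<\delta/2$.

*Width.* If $p(G)>1/K$, use $\hat\rho\le1\le\sqrt{Kp(G)}$. Otherwise, Theorem 3.4 gives $q\le4Kp(G)/\delta$. Let $s=\max(\tau_4,\sqrt q)$. By Lemma A.2,

$$\mathbb ET_k^2\le s^{2k}\,\mathbb Eq^{-J}\le2s^{2k}.$$

For $u\ge2$, it follows that

$$\mathbb P\big(\max_k|T_k|^{1/k}>us\big)\le2\sum_{k\ge4}u^{-2k}\le4u^{-8}.$$

Integrating gives $\mathbb E\max_k|T_k|^{1/k}\le3s$. Hence $\mathbb E\hat\rho\le7s$, which proves the bound. ∎

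## B Proof of Theorem 3.4

Fix a universal integer $j_0\ge100$ such that, for every $j\ge j_0$ and $g=\lceil\log j\rceil$,

$$\lfloor j/g\rfloor\ge\max\{4\sqrt j,\ j/(2g)\},\qquad ge^{g/4}\le\sqrt j,\qquad\lceil2\log g\rceil^2\le g/2 .\tag{3}$$

Put $B=e^{j_0/2}+1$ and $\eta=\log2/(32\log(6B))$, so that $\eta<1/4$. Call a graph *diffuse* if some distribution on its cycles has $\mathbb Ee^{\eta J}\le2$. A graph that is not diffuse has no diffuse subgraph. We show that such a graph has few cycles, and then apply this to a random subgraph of $G$.

### B.1 Counting Paths and Cycles

**Lemma B.1.** *If $H$ is not diffuse, then for each $g$ there is a set $Z_g$ of at most $ge^{g/4}$ vertices that meets every cycle of length at most $g$.*

*Proof.* Take a maximal family of vertex-disjoint cycles of length at most $g$. If it has $m\ge1$ members, its uniform distribution has $\mathbb Ee^{\eta J}\le1+e^{\eta g}/m$. Hence $m<e^{\eta g}$. Let $Z_g$ be the set of vertices of the family. ∎

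Below, paths repeat no vertex, except that an oriented cycle through $x$ counts as a path from $x$ to $x$. Let $N_H(\ell)$ be the largest number of paths of length $\ell$ from one given vertex to another, where the two may coincide.

**Lemma B.2.** *Let $H$ be a graph that is not diffuse, let $L\ge1$, and let $\ell_*\le\infty$. Suppose that for every integer $j$ with $j_0\le j\le\ell_*$ there is a vertex set $Z$ such that*

$$|Z|\le\sqrt j,\qquad N_{H-Z}(s)\le L^s\quad\text{for all }s\le\lceil\log j\rceil^2 .$$

*Then $N_H(\ell)\le e^{\Lambda\ell}$ for all $\ell\le\ell_*$, where $\Lambda=64+4\log L$.*

*Proof.* Let $f(\ell)=\exp\{\Lambda(\ell-\sqrt\ell)\}$. Suppose that $N_H(\ell)>f(\ell)$ for some $\ell\le\ell_*$, and take the smallest such $\ell$. Then $\ell\ge2$. Choose endpoints attaining $N_H(\ell)$, and let $P=(P_0,\dots,P_\ell)$ be a uniformly random path of length $\ell$ between them. We use $P$ to show that $H$ is diffuse.

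*Step 1: prescribing vertices.* Fix positions $0=i_0<i_1<\dots<i_m\le\ell/2$, with gaps $s_h=i_h-i_{h-1}$, and prescribe the vertices at these positions. We have

$$\sqrt\ell-\sqrt{\ell-i_m}\le\tfrac12\sqrt{i_m}\le\tfrac12\sum_h\sqrt{s_h},$$

and therefore

$$\frac{f(\ell-i_m)}{f(\ell)}\le\prod_{h=1}^m\exp\{-\Lambda s_h+\Lambda\sqrt{s_h}/2\}.$$

By minimality of $\ell$, segment $h$ has at most $f(s_h)$ choices, and the rest of the path has at most $f(\ell-i_m)$. So the prescribed vertices occur with probability at most

$$\prod_{h=1}^me^{-\Lambda\sqrt{s_h}/2}.\tag{4}$$

Suppose we also require segment $h$ to avoid a set $Z$ with $N_{H-Z}(s_h)\le L^{s_h}$. Then its factor in (4) can be replaced by $L^{s_h}e^{-\Lambda s_h/2}\le e^{-\Lambda s_h/4}$.

*Step 2: an exponential tail.* Let $P'$ be an independent copy of $P$, and condition on it. Let $A_i$ be the set of interior vertices of $P'$ within $i$ positions of either end, so that $|A_i|\le2i$. Call $i\in[1,\ell/2]$ a *hit* if $P_i\in A_i$, and let $D$ be the number of hits. We claim that

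$$\mathbb P(D\ge j)\le2e^{-j}\qquad(j\ge j_0).\tag{5}$$

We may assume $j\le\ell/2$. By (4) with $m=1$, a hit after position $j^2$ has probability at most $\sum_{i>j^2}2ie^{-32\sqrt i}\le e^{-j}$.

It remains to bound the probability of $j$ hits among the first $j^2$ positions. Let $g=\lceil\log j\rceil$ and $m=\lfloor j/g\rfloor$, and take $Z$ from the hypothesis. Cut $P$ at hits number $g,2g,\dots,mg$. This gives $m$ initial segments, each of length at least $g$. Each vertex of $Z$ lies on at most two of them. By (3), at least $m/2$ segments avoid $Z$.

Such a segment contributes a factor at most $e^{-\Lambda g/4}\le e^{-16g}$. For length at most $g^2$, this follows from the improved factor in Step 1. For greater length, it follows from (4). Every other segment contributes at most one.

There are at most $j^{2m}$ choices of positions, $(2j^2)^m$ choices of vertices, and $2^m$ choices of which segments avoid $Z$. The probability is thus at most

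$$(4j^4)^me^{-8gm}\le e^{-2gm}\le e^{-j}.$$

This proves (5), and hence $\mathbb Ee^{D/2}\le B$.

*Step 3: from paths to cycles.* Define three more copies of $D$ by reversing $P$, exchanging the roles of $P$ and $P'$, or both. The same bound applies to each. Every common interior vertex is counted by one of the four, namely on a path where its position is at least as far from the ends as on the other. Allowing for the endpoints, Hölder's inequality gives

$$\mathbb Ee^{|P\cap P'|/8}\le e^{1/4}B.$$

Now draw two independent paths conditioned to be different, an event of probability at least $1/2$. Choose a cycle in their union. The overlap $J$ of two such cycles is at most the sum of four path overlaps. Removing the conditioning costs a factor of four, so Hölder's inequality gives $\mathbb Ee^{J/32}\le4e^{1/4}B\le6B$. By Jensen's inequality, $\mathbb Ee^{\eta J}\le(6B)^{32\eta}=2$. Thus $H$ is diffuse, a contradiction. ∎

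**Proposition B.3.** *A graph $H$ that is not diffuse has at most $K_0^k$ cycles of each length $k$, where $K_0=e^{322}$.*

*Proof.* We apply Lemma B.2 twice. Fix $j\ge j_0$, and let $g=\lceil\log j\rceil$ and $H'=H-Z_g$. Since $H'$ has no cycle of length at most $g$, we have $N_{H'}(s)\le1$ for $s\le g/2$. By the last condition in (3), the lemma applies to $H'$ with $L=1$, $\ell_*=g^2$ and empty deleted sets. It gives

$$N_{H-Z_g}(s)\le e^{64s}\qquad(s\le g^2).$$

Also $|Z_g|\le\sqrt j$ by (3). As $j$ was arbitrary, the lemma now applies to $H$ with $L=e^{64}$ and $\ell_*=\infty$. Hence $N_H(k)\le e^{320k}$ for all $k$.

Every $k$-cycle is a closed path at some vertex of $Z_k$. There are therefore at most $ke^{k/4}e^{320k}\le K_0^k$ of them. ∎

### B.2 Completing the Proof

Let $K=32K_0/\eta$, $p=p(G)\le1/K$ and $u=2K_0p$. Let $H=G_u$, and let $\mathcal A$ be the event that $H$ is diffuse.

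Keeping each vertex of $H$ with probability $1/(2K_0)$ produces a copy of $G_p$. Off $\mathcal A$, Proposition B.3 bounds the conditional probability that a cycle survives by $\sum_{k\ge3}2^{-k}=1/4$. Hence $\mathbb P(\mathcal A)\ge1/4$.

On $\mathcal A$, choose a distribution $\nu_H$ witnessing that $H$ is diffuse, and let $\nu=\mathbb E[\nu_H\mid\mathcal A]$. The quantity $\nu_H[I]$ vanishes unless all of $I$ is retained. By Cauchy–Schwarz,

$$\nu[I]^2\le16\,u^{|I|}\,\mathbb E\big[\mathbf 1_{\mathcal A}\,\nu_H[I]^2\big].$$

On $\mathcal A$ we also have $\sum_{I\ne\emptyset}\nu_H[I]^2\eta^{|I|}=\mathbb E_{\nu_H}(1+\eta)^J-1\le1$. Summing over $I$ gives $\mathcal E_\nu(u/\eta)\le16$. Since $Kp=16u/\eta$, we obtain $\mathcal E_\nu(Kp)\le1$.

For the converse, we may assume $q\le1$. The variable $\sum_\gamma\nu(\gamma)q^{-|\gamma|}\mathbf 1\{\gamma\subseteq G_q\}$ has mean one and second moment $\mathbb Eq^{-J}\le2$. It is therefore positive with probability at least $1/2$. ∎

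## C Lower Bounds

**A testing bound.** Suppose two instances share their nuisance models, have data laws within total variation $1/2$, and have estimands at distance $h$. An interval with coverage $1-\delta$ on both contains both estimands, under the first, with probability at least $1/2-2\delta\ge1/4$. Its expected width there is at least $h/4$. This also holds for mixtures of instances with a common estimand.

**Common construction.** Give each rater an observed mark $S\sim\mathrm{Bernoulli}(u)$ and an independent, unobserved uniform sign $\xi$. Give each item $(S',\xi')$ in the same way. Set $C=1$ and $\hat\mu=\hat Y=1/2$. Let $Y$ be binary with

$$\mathbb E[Y\mid W]=\tfrac12(1+\lambda SS'\xi\xi').$$

The predictor is perfect when $\lambda=0$. The law of the target sample will not depend on $\lambda$.

Take $u=p=p(G)$ and condition on the marks. If the marked vertices induce a forest, the products $\xi_i\xi'_j$ on its edges are independent uniform signs. The ratings then have the same law for $\lambda=0$ and $\lambda=1$. These two data laws are thus within total variation $1/2$.

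**Proof of Theorem 3.2.** Let $\hat\beta=1$ and $\omega_0=1+\Gamma SS'\xi\xi'$. This is a simple instance, with $\|\Delta\|_{S_1}=\Gamma u$ and

$$\theta_t=\tfrac12+\tfrac12\Gamma\lambda u^2 .$$

We make three comparisons.

1. Take $u=p$ and compare $\lambda=0$ with $\lambda=1$. The testing bound gives width at least $\Gamma p^2/8$.

2. Take $u=1$ and compare $\lambda=0$ with $\lambda=\sqrt{\kappa/2}$. Put $y_{ij}=2Y_{ij}-1$. The likelihood ratio is

   $$\mathbb E_{\xi,\xi'}\prod_{ij\in G}(1+\lambda\xi_i\xi'_jy_{ij})=\sum_F\lambda^{|F|}\prod_{e\in F}y_e,$$

   where $F$ ranges over edge sets with all degrees even. Each such set is a union of edge-disjoint cycles. By orthogonality,

   $$1+\chi^2=\sum_F\lambda^{2|F|}\le\prod_\gamma(1+\lambda^{2|\gamma|})\le\exp\Big(\sum_kc_k(\kappa/2)^k\Big)\le e^{1/12}.$$

   The total variation is below $1/2$, so the width is at least $\Gamma\sqrt\kappa/12$.

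3. Take $u=1$ and $\lambda=\varepsilon$, and compare $\omega_0=1\pm\Gamma\xi\xi'$. Both instances have $\|r\|_{L^2}=\varepsilon/2$ and the same data law. The width is at least $\Gamma\varepsilon/4$.

The largest of the three bounds is at least their average, which gives the claim.

**Proof of Theorem 3.1(b).** Take $u=p$ and set

$$\Delta=\frac{\Gamma}{2p}SS'(1+\xi\xi'),\qquad\hat\beta=\frac{p^{-SS'/2}}z,\qquad\omega_0=\hat\beta(1+\Delta).$$

Here $z=1-p^2+p^{3/2}+\Gamma\sqrt p/2\in[1,2]$ makes $\omega_0$ integrate to one.

The kernel $\Delta$ is a sum of two rank-one kernels of norm $\Gamma/2$. Since $|R|=\hat\beta/2$, both conditional second moments are at most $1/2$, and $\mathbb E_sR^4\le1/8$. So Assumption 2 holds. Direct calculation gives

$$\theta_t=\frac12+\frac{\lambda\Gamma\sqrt p}{4z}.$$

Comparing $\lambda=0$ with $\lambda=1$ gives width at least $\Gamma\sqrt p/32$. Together with the third comparison above, this proves (b).

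**Fully observed types.** Give each rater and item an observed label, uniform on $\{1,\dots,2L\}$. Let its sign be a balanced function of the label, with separate functions for raters and items. Each choice of functions gives an instance with the same estimand and norms as before.

Average over uniformly random choices. Given the marks and signs, and given that no label repeats among the raters or among the items of either sample, the labels are uniformly random distinct values. Repeats have probability $o(1)$ as $L\to\infty$. The mixture is thus within $o(1)$ in total variation of the earlier experiment with independent labels appended. Letting $L\to\infty$ preserves every bound. ∎

**Remark C.1.** Suppose Assumption 2(ii) is replaced by $|\Delta|\le\Gamma\le1$. Let $\xi(x,v)$ be a uniformly random balanced sign matrix indexed by the labels. Put $\hat\beta=1$, $\omega_0=1+\Gamma\xi$ and $\mathbb E[Y\mid W]=(1+\lambda\xi)/2$. As $L\to\infty$, the signs on distinct edges become independent, so $\lambda=0$ and $\lambda=1$ become indistinguishable. Their estimands differ by $\Gamma/2$. No design then gives worst-case width below $\Gamma/8$, even at $r=0$.

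## D Proof of Proposition 4.1

**(1)** Forests have $p=\kappa=1$. Otherwise $1/2\le\sum_kc_kp^k\le\sum_{k=4,6,\dots}(p/\kappa)^k$, so $p>\kappa/2$.

Now let $G$ be $d$-regular with $v\ge2d$ vertices. We first show $p\le64/d$, and may assume $u=64/d\le1$. The edge count of $G_u$ has mean $32vu$ and variance at most $32vu+vd^2u^3=4128vu$. Since $vu\ge128$, it is at least $8vu$ with probability above $0.9$. The vertex count exceeds $8vu$ with probability at most $1/8$. Thus $G_u$ has a cycle with probability above $1/2$. This gives $p\le512\kappa$ when $\kappa\ge1/(8d)$.

Suppose $\kappa<1/(8d)$, and let $i_l$ count induced $l$-cycles. Every cycle has an arc whose vertices induce a chordless cycle, so $c_k\le\sum_{l\le k}l\,i_l\,d^{k-l}$. Choosing $k$ with $c_k\kappa^k=1$ gives $\sum_li_l(2\kappa)^l\ge1$.

At $u=4\kappa$, an induced $l$-cycle is a component of $G_u$ with probability at least $u^l(1-u)^{dl}\ge(2\kappa)^l$. The expected number of such components is therefore at least one. Let $\pi$ be the probability that $G_u$ has a cycle. The inequality of van den Berg and Kesten (1985) bounds the probability of $s$ vertex-disjoint cycles by $\pi^s$. Hence $\sum_{s\ge1}\pi^s\ge1$, so $\pi\ge1/2$ and $p\le4\kappa$.

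**(2)** An item is sent to two specified raters with probability at most $(b/n)^2$. So $\mathbb Ec_{2l}\le(nm)^l(b/n)^{2l}=(ab)^l$. By Markov's inequality, $c_{2l}\le(4ab)^l$ for all $l\ge2$, except with probability at most $\sum_{l\ge2}4^{-l}=1/12$.

**(3)** Choosing one edge and then the remaining vertices gives $c_{2l}\le N(ab)^{l-1}$. Since $N\ge ab$ and $l\ge2$, we get $c_{2l}^{1/(2l)}\le(Nab)^{1/4}$.

For $N/(ab)$ disjoint blocks, let $\nu$ be uniform on 4-cycles. Summing over subsets of each block gives

$$\mathcal E_\nu(q)\le\frac{ab}N\Big[\Big(1+\frac2{aq}\Big)^2\Big(1+\frac2{bq}\Big)^2-1\Big].\tag{6}$$

At $q=(Nab)^{-1/4}$ we have $bq\le aq\le1$, so $\mathcal E_\nu(q)\le81$ and $\mathcal E_\nu(81q)\le1$. Apply the converse in Theorem 3.4.

**(4)** With $A$ the adjacency matrix, $c_k\le\operatorname{tr}A^k\le(\operatorname{tr}A^2)^{k/2}=(2N)^{k/2}$. For the complete design, (6) with one block gives $\mathcal E_\nu(11/n)\le(13/11)^4-1<1$. The lower bound is $p\ge1/(4M)$ with $M=n$. ∎
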